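# A Short Proof That ASSUME Minimizes UAV Energy When Handover Points Are Prescribed

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ASSUME algorithm of Huang, Shan, Luo, Xiong and Wu schedules the altitude and speed of an uncrewed aerial vehicle (UAV) that collects data from $n$ ground nodes on a line. Their main theorem asserts that it minimizes energy in $O(n^4m)$ steps, where $m$ is the number of altitude levels. We give a short proof, valid for every positive continuous convex power function. Apart from the dynamic program, it uses one lemma and the intermediate value theorem. The theorem needs a convention that is implicit in the original recurrence: each constant-altitude leg has prescribed endpoints and is charged separately. We show that the optimality claim is false if the handover points between legs may be chosen freely, and we solve that variant exactly in $O(n^3m^3)$ steps.**

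***Index Terms*—Uncrewed aerial vehicle, speed scheduling, altitude scheduling, exchange argument, dynamic programming.**

## I. Introduction

A UAV that collects data along a pipeline or a power line must stay within range of each ground node (GN) long enough to receive its data. The ranges depend on altitude, changing altitude costs energy, and flight power is a convex function of speed. Huang et al. [1] call the resulting task the UAV altitude-speed scheduling and GN transmission switching (UASS-GTS) problem.

Their algorithm ASSUME divides the GNs into constant-altitude legs by dynamic programming, and schedules each leg by a greedy rule called *looking before crossing*. Their main result [1, Theorem 5] says that ASSUME is optimal and takes $O(n^4m)$ steps. Nearly all of its proof concerns a single leg, where there are two difficulties.

1) The time spent on a GN is only bounded from below. The obstacles in the time-distance diagram therefore move with the schedule.
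2) The greedy rule commits to a segment before it has examined the remaining GNs.

In [1], eight lemmas and three theorems prepare the single-leg result. They bound the optimal speed, treat two special cases, and determine where and in which direction an optimal trajectory bends.

Our proof needs no description of an optimal trajectory. We plot distance against *required service completed*, which fixes the obstacles. In this diagram every feasible flight meets the algorithm's line of sight at or beyond the algorithm's next stop. It can therefore be rerouted through that stop at no extra cost. The paper makes the following contributions.

- We prove by this one exchange that looking before crossing is optimal (Theorem 1). The power function need not be differentiable or strictly convex, and the range endpoints need not be sorted.
- We deduce the main theorem of [1] with its $O(n^4m)$ bound (Theorem 2). As in the recurrence of [1], altitudes lie on a grid and legs have prescribed endpoints.
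- We show that ASSUME can be suboptimal when handover points are free (Proposition 1), so the theorem cannot be proved under that reading. For that variant we give an exact $O(n^3m^3)$ algorithm on the same grid (Theorem 3).

Section II reviews earlier arguments and Section III fixes the model. Sections IV and V contain the whole proof of the main theorem. Section VI treats free handovers, and Section VII concludes.

## II. Related Work

### A. Arguments Based on the Shape of an Optimum

Looking before crossing is due to Shan et al. [2]. It follows the cumulative-curve method of Zafer and Modiano [3], in which the optimum is a taut string between two boundaries. That method combines straightening by Jensen's inequality, uniqueness of a curve that cannot be straightened, and a description of its bends; see also [4, Section III]. Gaujal et al. [5] solve a related processor scheduling problem as a shortest-path problem. The underlying visibility geometry is that of Lee and Preparata [6].

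The closest precursor of our argument is the last subcase in the proof of [1, Theorem 4]. There, after the bend lemmas have been applied, one remaining candidate is excluded because it crosses the boundary of the view and can be straightened. Our observation is that, in suitable coordinates, this step applies to every feasible flight and replaces the rest of the analysis.

### B. Arguments Based on Optimality Conditions

Kramer et al. [7] justify a speed optimization algorithm with time windows through the Karush–Kuhn–Tucker conditions, after absorbing waiting into a modified convex cost. Overgaard [8, Appendix A] uses a variational inequality to show that the taut string minimizes every strictly convex $C^1$ cost of the slope. Our proof uses no derivatives or multipliers, and it does not assume that an optimum exists.

### C. Altitude Transitions

The dynamic program is that of [1]. We evaluate its altitude transitions by the standard two-pass distance transform; see [9]. No result of [1]–[9] is used without proof.

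## III. System Model and Problem Formulation

### A. Flight Energy Model

The power function $p:[0,v_{\max}]\to(0,\infty)$ is continuous and convex. Let $v^*$ minimize the energy per unit distance, $p(v)/v$, on $(0,v_{\max}]$. A *flight* is given by a starting position and a measurable speed $v(t)\in[0,v_{\max}]$ on a bounded time interval. Its position is $d(t)$ and its energy is $\int p(v(t))\,dt$.

### B. System Model

Altitudes lie on a grid of spacing $\delta$ with $m=\lfloor (H_{\max}-H_{\min})/\delta\rfloor+1$ levels. The GNs $g_1,\dots,g_n$ are served in order. Node $g_k$ needs time $\tau_k>0$ and is served at one altitude $h_k\le H^k_{\max}$, where its range is $[s_k(h_k),f_k(h_k)]$.

A flight on $[t_{j-1},t_i]$ *serves* $g_j,\dots,g_i$ if it has switching times $t_{j-1}<\dots<t_i$ such that, for $j\le k\le i$,

$$s_k(h_k)\le d(t_{k-1})<d(t_k)\le f_k(h_k),\tag{1}$$

$$t_k-t_{k-1}\ge\tau_k.\tag{2}$$

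The altitude energy is

$$E_0(h_1)+\eta\sum_{k=2}^n|h_k-h_{k-1}|,\tag{3}$$

where $\eta\ge0$. The initial term may be $0$, as in [1, Eq. (4)], or $\eta|h_1-H_{init}|$, as in [1, Algorithm 3]. We take $v^*$ as given. An arithmetic operation, a comparison or an evaluation of a given function counts as one step.

### C. Problem Formulation

The recurrence of [1] gives each leg a cost that does not depend on the neighboring legs. The following definition makes this explicit.

*Definition 1 (UASS-GTS with prescribed handovers):* Each range $[s_k(h),f_k(h)]$ contains a given entry point $a_k(h)$ and a given exit point $b_k(h)$. A *schedule* consists of altitudes $h_1,\dots,h_n$ and one *leg* for each maximal run $g_j,\dots,g_i$ of GNs with a common altitude $h$. The leg is a flight from $a_j(h)$ to $b_i(h)$ that serves the run. The objective is to minimize the energy of the legs plus (3).

ASSUME treats each run as a separate fixed-altitude instance, which corresponds to $a_k=s_k$ and $b_k=f_k$. As in its recurrence, the move between two legs is charged only through (3). Our proof covers every choice of entry and exit points.

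## IV. Solution to the Basic Problem

The basic problem is to serve $g_1,\dots,g_n$, whose ranges $[s_k,f_k]$ are fixed, by a flight of least energy from $a\in[s_1,f_1]$ to $b\in[s_n,f_n]$.

### A. The Service-Distance Diagram

Put $T_0=0$ and $T_k=\tau_1+\dots+\tau_k$. *Door* $k$ is the vertical segment $\{T_k\}\times[\alpha_k,\beta_k]$, where

$$\alpha_0=\beta_0=a,\qquad [\alpha_k,\beta_k]=[s_{k+1},f_k]\quad(0<k<n),\qquad \alpha_n=\beta_n=b.$$

A *clock* for a flight is a continuous, strictly increasing map $\theta$ from its time interval onto $[0,T_n]$ that never runs faster than time: $\theta(t')-\theta(t)\le t'-t$ for $t<t'$. The *trace* of the flight is the continuous nondecreasing function $D=d\circ\theta^{-1}$.

A flight is feasible exactly when it has a clock for which

$$D\text{ passes through every door}\quad\text{and}\quad D(T_0)<\dots<D(T_n).\tag{4}$$

Indeed, given such a clock, the times $t_k=\theta^{-1}(T_k)$ satisfy (1) and (2). Conversely, given switching times, set $\theta(t_k)=T_k$ and interpolate linearly.

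To *fly* a segment of slope $u>0$ in this diagram means to move at the constant speed $w=\min\{u,v^*\}$ while the clock runs at rate $w/u\le1$. The resulting trace is that segment.

*Lemma 1:* Let two points of a trace be joined by a segment of slope $u>0$. Flying the segment costs no more than the part of the flight between the two points.

*Proof:* Suppose that this part covers distance $L$ at mean speed $v$. The clock is no faster than time, so $0<v\le u$. By Jensen's inequality the part costs at least $Lp(v)/v$, whereas the segment costs $Lp(w)/w$. If $w=v^*$, we are done. Otherwise $v\le w<v^*$. The convex function $y\mapsto p(y)-y\,p(v)/v$ is nonpositive at $v$ and at $v^*$, hence also at $w$. □

### B. The Looking-Before-Crossing Algorithm

Seen from a point $(T_k,x)$, the slopes that pass through door $j>k$, and those that pass through all doors $k+1,\dots,j$, form the intervals

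$$S_j=\left[\frac{\alpha_j-x}{T_j-T_k},\ \frac{\beta_j-x}{T_j-T_k}\right],\qquad V_j=S_{k+1}\cap\dots\cap S_j.$$

**Algorithm 1 (looking before crossing [1], [2]).** If a door is empty, report infeasibility. Otherwise start at $(T_k,x)=(0,a)$ and repeat the following until $k=n$.

1. If $V_n\ne\emptyset$, let $u$ be its only element and put $i=n$.
2. Otherwise let $j$ be the first index with $V_j=\emptyset$.
   - If $S_j$ lies above $V_{j-1}$, put $u=\max V_{j-1}$ and choose $i$ with $k<i<j$ and $u=\max S_i$.
   - If $S_j$ lies below $V_{j-1}$, put $u=\min V_{j-1}$ and choose $i$ with $k<i<j$ and $u=\min S_i$.
3. If $u\le0$, report infeasibility. Otherwise fly the segment of slope $u$ to door $i$, and let its endpoint be the new $(T_k,x)$.

*Theorem 1:* In $O(n^2)$ steps, Algorithm 1 returns a flight of least energy for the basic problem or correctly reports that no feasible flight exists.

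*Proof:* There are at most $n$ rounds of $O(n)$ steps each. Every segment flown has $u>0$ and $u\in V_i$, so a returned flight satisfies (4).

Take any feasible flight that agrees with the algorithm up to the current point $(T_k,x)$. At the start, every feasible flight does. We show that the next round succeeds, and that the flight can be made to agree up to door $i$ at no extra cost.

Let $D$ be its trace, and let $\ell$ be the line of slope $u$ through $(T_k,x)$. In Step 1, $D$ meets $\ell$ at $z=T_n$. The two cases of Step 2 give, respectively,

$$D(T_i)\le\beta_i=\ell(T_i)\quad\text{and}\quad D(T_j)\ge\alpha_j>\ell(T_j),$$

$$D(T_i)\ge\alpha_i=\ell(T_i)\quad\text{and}\quad D(T_j)\le\beta_j<\ell(T_j).$$

In both, the intermediate value theorem gives $z\in[T_i,T_j)$ with $D(z)=\ell(z)$. In all cases $\ell(z)=D(z)\ge D(T_{k+1})>x$, so $u>0$ and the round succeeds.

Replace the part of the flight over $[T_k,z]$ by flying along $\ell$. This preserves (4), because $u>0$ and $\ell$ passes through every door over $[T_k,z]$. By Lemma 1 the energy does not increase. Since $z\ge T_i$ and the speed on a segment depends only on its slope, the new flight agrees with the algorithm up to door $i$.

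Repeating this exchange turns every feasible flight into the algorithm's output without increasing its energy. □

*Remarks:* Algorithm 1 is the rule described in [1, Section IV-C]. Slowing the clock is what [1] calls enlarging the rooms. We keep the switching positions when a segment is slowed, a choice that does not affect its energy.

## V. Solution to the UASS-GTS Problem

Let $C(j,i,h)$ be the energy of the flight that Algorithm 1 returns for $g_j,\dots,g_i$ at altitude $h$, from $a_j(h)$ to $b_i(h)$. Set $C(j,i,h)=\infty$ if that leg is infeasible or if $h>H^k_{\max}$ for some $j\le k\le i$.

**Algorithm 2 (ASSUME [1]).** Put $G(0,h)=E_0(h)$. For $i=1,\dots,n$, compute for all $h$

$$F(i,h)=\min_{1\le j\le i}\{G(j-1,h)+C(j,i,h)\},\tag{5}$$

and then, with $\min\emptyset=\infty$,

$$G(i,h)=\min_{h'\ne h}\{F(i,h')+\eta|h-h'|\}.\tag{6}$$

Return $\min_hF(n,h)$ and the schedule found by tracing back the minimizers.

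*Theorem 2 (Theorem 5 of [1]):* For every feasible instance of UASS-GTS with prescribed handovers and $m$ altitude levels, ASSUME returns an optimal schedule in $O(n^4m)$ steps.

*Proof:* We claim that $F(i,h)$ is the least energy of a schedule for $g_1,\dots,g_i$ with $h_i=h$. Such a schedule consists of a last leg, serving some run $g_j,\dots,g_i$, and, if $j>1$, a schedule for $g_1,\dots,g_{j-1}$ that ends at an altitude $h'\ne h$. Because the endpoints are prescribed, any two such parts can be combined. Their energies add, together with $\eta|h-h'|$, or $E_0(h)$ if $j=1$. By Theorem 1 the best last leg costs $C(j,i,h)$. The claim now follows from (5) and (6) by induction on $i$.

There are $O(n^2m)$ values of $C$, and each takes $O(n^2)$ steps. Evaluating (5) takes $O(n^2m)$ steps in total. Finally, $G(i,h)$ is the smaller of

$$\eta h+\min_{h'<h}\{F(i,h')-\eta h'\}\quad\text{and}\quad-\eta h+\min_{h'>h}\{F(i,h')+\eta h'\}.\tag{7}$$

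One upward and one downward pass over the grid therefore give all of $G(i,\cdot)$ in $O(m)$ steps. □

*Remarks:* First, (5) and (6) are [1, Eq. (10)], with its printed "max" read as "min". The pseudocode in [1] omits the minimization over $h'$, which (7) supplies within the stated bound. It also leaves the loop over $j$ at an inadmissible run, where it should skip only that run.

Second, the printed recurrence permits $h'=h$, so that a new leg may begin without a change of altitude. If such schedules are admitted, delete the condition $h'\ne h$ and use weak inequalities in (7). The proof is otherwise unchanged.

Third, one may instead require each later leg to start at the previous exit point $b_{j-1}(h')$. Then $C$ also depends on $h'$, and one minimizes over $j$ and $h'$ together. The same induction proves optimality in that model, in $O(n^4m^2)$ steps.

## VI. Free Handover Points

The problem statement in [1] can also be read as letting the UAV choose where it changes altitude. This section is not needed for Theorem 2.

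*Definition 2 (UASS-GTS with free handovers):* A *free schedule* consists of altitudes $h_1,\dots,h_n$ and a single flight from $s_1(h_1)$ to $f_n(h_n)$ that serves all GNs. Altitude changes take place at the switching positions. The objective is to minimize the energy of the flight plus (3).

### A. ASSUME Is Not Optimal for Free Handovers

Wherever it starts, the fixed-altitude routine of [1] ends at the far end of its last range. The following instance therefore defeats ASSUME as given in [1].

*Proposition 1:* Suppose that $p$ is strictly convex, and strictly decreasing on $[0,u]$ for some $0<u\le v_{\max}$. There is an instance with two GNs, two altitudes and a small $\eta>0$ in which every optimal free schedule changes altitude strictly before the end of the range of $g_1$.

*Proof:* Let $g_1$ have range $[-\rho,\rho]$ at the lower altitude and $[-R,R]$ at the upper one, where $0<\rho<R$. Let $g_2$ be reachable only at the lower altitude, with range $[y,z]$, where $|y|<\rho<z$. Put $\tau_1=(y+R)/u$, $\tau_2=(z-y)/u$ and $T=\tau_1+\tau_2$.

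Every feasible flight has a duration $t\ge T$ and a mean speed $v\le u$. Its energy is thus at least $tp(v)\ge Tp(u)$. If it starts at the upper altitude, equality holds exactly for the flight of constant speed $u$. That flight is feasible, and it must switch at time $\tau_1$ after departure, at position $y<R$.

If the flight starts at the lower altitude, then $v\le u'=(z+\rho)/T<u$, and its energy is at least $Tp(u')>Tp(u)$. The altitude energies of the two choices differ by at most $2\eta\delta$. Hence the constant-speed flight is the unique optimum whenever $2\eta\delta<T(p(u')-p(u))$. □

The function $p(v)=0.07v^3+0.0391v^2-13.196v+390.95$ used in [1] satisfies the hypothesis with $u=5$. Take $\rho=3$, $R=4$ and $[y,z]=[1,6]$. Descending at position $1$ gives flight energy $2p(5)\approx669.4$. Staying low gives at best $2p(4.5)\approx677.5$, and descending at position $4$ gives at best $p(8)+p(2)\approx689.0$.

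### B. An Exact Algorithm

*Theorem 3:* For every feasible instance with $m$ altitude levels, an optimal free schedule can be computed in $O(n^3m^3)$ steps.

*Proof:* A *corner* is a triple $(k,x,h)$ with $x=f_k(h)$ and $1\le k\le n$, or with $x=s_{k+1}(h)$ and $0\le k<n$. There are at most $2nm$ corners. Draw an arc from $(k,x,h)$ to $(l,y,h')$ whenever $k<l$ and $x<y$.

The weight of this arc is the energy of flying the segment from $(T_k,x)$ to $(T_l,y)$, plus $\eta$ times the least total variation of a sequence

$$h,\ h_{k+1},\ \dots,\ h_l,\ h'.$$

Here each $h_i$ must be admissible for $g_i$, and the range of $g_i$ at $h_i$ must contain the positions of the segment over $[T_{i-1},T_i]$. If $k=0$, we require $h_1=h$ and add $E_0(h)$ to the weight. If $l=n$, we require $h_n=h'$. The weight is infinite if no such sequence exists.

A path of finite weight from index $0$ to index $n$ yields a free schedule. By the triangle inequality for altitudes, its energy is at most the weight of the path.

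Conversely, take any free schedule. Keep its altitudes, and replace its flight by the output of Algorithm 1 for the ranges $[s_k(h_k),f_k(h_k)]$. By Theorem 1 the energy does not increase. Every stop of the new flight is a point $(T_k,f_k(h_k))$ or $(T_k,s_{k+1}(h_{k+1}))$. Label it with $h_k$ or $h_{k+1}$ accordingly. These labels add nothing to the altitude variation, so the resulting corners form a path of weight at most the energy of the schedule. A shortest path therefore yields an optimal free schedule.

To compute an arc weight, process its GNs in order, keeping for each altitude the least variation cost so far. Each GN requires one update of the form (7), with weak inequalities, after which its forbidden altitudes receive the value $\infty$. This takes $O(nm)$ steps per arc. The graph is acyclic and has $O(n^2m^2)$ arcs, which gives the bound. □

## VII. Conclusion

In the service-distance diagram, the optimality of looking before crossing follows from one exchange, justified by Jensen's inequality and the intermediate value theorem. The optimality and running time of ASSUME follow on the altitude grid, with the prescribed handovers that its recurrence presupposes. With free handovers ASSUME can fail, but the problem remains solvable in $O(n^3m^3)$ steps. This is within the original $O(n^4m)$ bound when $m^2\le n$. We do not know whether that bound is attainable for free handovers in general.
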